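# Universal Sparse Gabor Windows for Operators of Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how sparse a single window $c\in\mathbf C^L$, $L$ prime, can be if every set of at most $N$ columns of its Gabor matrix, with at most $b$ columns per time shift, is to be linearly independent. The known bounds are $b$ and $N$. We prove that the answer is exactly $\lfloor N/2\rfloor+1$ whenever $N\le\Delta L$ and $2\le b\le\beta N$, where $\Delta<1$ is arbitrary and $\beta>0$ depends only on $\Delta$. The same answer holds for $b=2$ and all $2\le N\le L$. For $N\le L/32000$ we give a formula for every $b\ge2$, in terms of the least possible overlap of a set with its translates. For operators spread over $s$ unknown cells of an $L\times L$ grid, a bandwidth constraint in the range of the first result lowers the number of impulses needed in each period of an $L$-periodic delta train from $2s$ to exactly $s+1$.**

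## I. Introduction

### A. Sampling Operators with Few Impulses

A Hilbert–Schmidt operator on $L^2(\mathbf R)$ is described by its *spreading function* $\eta_H$ through
$$Hf(x)=\iint\eta_H(t,\nu)\,e^{2\pi i\nu(x-t)}f(x-t)\,d\nu\,dt .$$
Following Kailath [6] and Bello [1], Pfander and Walnut [9] proved that if $\eta_H$ is supported in a known compact set of area less than one, then $H$ can be recovered from its response to a periodically weighted delta train. Unknown supports are treated in [5] and [11].

The number of impulses that such a train needs in each period is studied in [10] and [11]. The lower bound found there is governed by the *bandwidth*, that is, the size of the largest vertical section of the support. The upper bound is governed by the area. We ask which quantity decides the matter when area and bandwidth are both limited but the support is unknown. In the usual grid model, which we recall in Section V, this is a question about finite Gabor matrices.

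### B. Gabor Matrices with Sparse Windows

Throughout, $L$ is prime, $\omega=e^{2\pi i/L}$, and vectors in $\mathbf C^L$ are indexed by $\mathbf Z_L$. We write $\|c\|_0$ for the number of nonzero entries of $c$.

**Definition 1.** The *Gabor matrix* $G(c)$ is the $L\times L^2$ matrix with entry $\omega^{\ell(p-q)}c_{p-q}$ in row $p$ and column $(q,\ell)$. The columns with a given $q$ form *block* $q$. For a set $\Gamma$ of column indices, $\tau_q$ is the number of its elements in block $q$, and $\tau=(\tau_q)$.

Thus $\|\tau\|_1$ is the discrete area, $\|\tau\|_\infty$ is the discrete bandwidth, and $\|\tau\|_0$ counts the occupied blocks. For generic $c$, any $L$ columns are independent [7], even in composite dimensions [8], but such windows have no zero entries. For sparse windows the following is known.

**Theorem 2.** [10], [11] Let $1\le N\le L$.

(1) A given set of $N$ columns is independent for some window with $\|c\|_0\le\|\tau\|_1-\|\tau\|_0+1$, and for no window with $\|c\|_0<\|\tau\|_\infty$.

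(2) Some window with $\|c\|_0\le N$ makes all sets of $N$ columns independent.

### C. Universal Windows

The first part of Theorem 2 uses the shape of $\tau$, but its window depends on the columns. The second has a single window but ignores the shape. We combine the two requirements.

**Definition 3.** Let $\mu^*(L,N,b)$ be the least value of $\|c\|_0$ among windows for which every set of columns with $\|\tau\|_1\le N$ and $\|\tau\|_\infty\le b$ is independent. For $X\subseteq\mathbf Z_L$, put
$$\kappa(X)=\max_{t\ne0}|X\cap(X+t)|,\qquad \kappa_L(m)=\min_{|X|=m}\kappa(X).$$

Theorem 2 gives $b\le\mu^*\le N$ for $b\le N\le L$, and we know of no sharper earlier bounds. Our main result is the following.

**Theorem 4.** Let $L$ be prime, let $2\le b\le N\le L$, and put $m_0=\max(b,\lfloor N/2\rfloor+1)$.

(1) We have $m_0\le\mu^*(L,N,b)\le N-\lceil N/b\rceil+1$. In particular, $\mu^*(L,N,2)=\lfloor N/2\rfloor+1$.

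(2) If $N\le L/32000$, then $\mu^*(L,N,b)$ is the least $m\ge m_0$ with
$$2m-\kappa_L(m)\ge\min(N,2b).$$
It equals $m_0$ if in addition $|N-2b|\ge17N^2/L$, for example if $b\le0.49N$.

(3) For every $\Delta<1$ there is $\beta>0$ such that $N\le\Delta L$ and $b\le\beta N$ imply
$$\mu^*(L,N,b)=\lfloor N/2\rfloor+1 .$$

**Remark.** (a) A single impulse shows that $\mu^*(L,N,1)=1$. So $\mu^*$ jumps to $\lfloor N/2\rfloor+1$ at $b=2$ and, for $N\le\Delta L$, keeps this exact value until $b$ is a fixed fraction of $N$.

(b) The term $\kappa_L$ is needed. Counting differences gives $\kappa_L(m)\ge m(m-1)/(L-1)$, so (2) yields $\mu^*>m_0$ when $N=2b$ and $b^2/L$ is large.

(c) The proof of (3) gives no numerical value of $\beta$. Outside the ranges in (2) and (3), we assert only the bounds in (1).

Section II proves (1). Section III proves (2) by classifying the short dependent sets of columns when the support has small overlaps. Section IV proves (3).

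## II. Windows with Arbitrary Support

The lower bound holds because the convolution of $c$ with a modulated copy of itself can be expanded in two ways. The same use of commutativity underlies the cross-relation method of blind channel identification [15].

**Lemma 5.** If $\|c\|_0=m\ge1$, then $G(c)$ has $2m$ dependent columns with $\|\tau\|_\infty=2$.

*Proof:* Substituting $p-q$ for $q$ shows that
$$\sum_q c_q\,\omega^{p-q}c_{p-q}-\sum_q\omega^qc_q\,c_{p-q}=0\qquad(p\in\mathbf Z_L).$$
This is a nontrivial relation among the columns $(q,1)$ and $(q,0)$ with $c_q\neq0$. ∎

Call $\Gamma$ *$X$-independent* if its columns are independent for some $c$ supported in $X$. They are then independent for all such $c$ outside the zero set of a nonzero polynomial. Hence one generic window with support $X$ serves all $X$-independent sets at once.

We next show that the support in Theorem 2(1) can be prescribed arbitrarily. The proof reduces modulo $1-\omega$, as in standard proofs of Chebotarëv's theorem [14], and ends with a rearrangement argument due to Malikiosis [8].

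**Theorem 6.** If $\|\tau\|_1\le L$ and $|X|\ge\|\tau\|_1-\|\tau\|_0+1$, then $\Gamma$ is $X$-independent.

*Proof:* Put $N=\|\tau\|_1$ and $k=\|\tau\|_0$. We may assume that $N\ge1$ and $|X|=m=N-k+1$.

*Step 1: reduction modulo $L$.* Let $0\le x<L$. The divided difference of $z\mapsto z^x$ at $j+1$ nodes is the sum of the $\binom xj$ monomials of degree $x-j$ in those nodes. Within each block, replace the columns by their successive divided differences at the nodes $\omega^\ell$. Then apply the homomorphism $\mathbf Z[\omega]\to\mathbf F_L$ sending $\omega$ to $1$.

The entries in row $q+x$ become $\binom xjc_x$ for $0\le j<\tau_q$. Since $j<L$, the expression $\binom xj$ is a polynomial of degree $j$ over $\mathbf F_L$. It therefore suffices to find $c$ supported in $X$, with values in an extension field of $\mathbf F_L$, for which the vectors
$$v_{q,j}(p)=(p-q)^jc_{p-q},\qquad 0\le j<\tau_q,$$
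are independent.

*Step 2: passage to moments.* Work modulo $z^N$, and let $E(z)=\sum_{n<N}z^n/n!$ and $s_n=\sum_xx^nc_x$. The linear map $v\mapsto\sum_pv(p)E(pz)$ sends $v_{q,j}$ to
$$E(qz)f_j(z),\qquad f_j(z)=\sum_{n<N}s_{n+j}z^n/n!.$$
Let $k_j=|\{q:\tau_q>j\}|$. By Vandermonde's determinant, the span of the $E(qz)$ with $\tau_q>j$ has a basis $e_{ij}(z)=z^i+O(z^{i+1})$, $0\le i<k_j$, over $\mathbf F_L$. For the same reason $s_0,\dots,s_{m-1}$ can be prescribed freely, and each later $s_n$ is a fixed $\mathbf F_L$-linear combination of them.

Prescribe $s_n=a_nt^{-n}$ for $n<m$, where $t,a_0,\dots,a_{m-1}$ are indeterminates. Set $a_n=0$ for all other integers $n$. Then $t^{j-i}e_{ij}(tz)f_j(tz)$ is a polynomial in $t$, and its value at $t=0$ is $z^i\sum_{n<N}a_{n+j}z^n/n!$. Taking coefficients of $z^r/r!$, we are left with showing that the matrix
$$\Big(r(r-1)\cdots(r-i+1)\,a_{r-i+j}\Big),\tag{1}$$
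with rows $0\le r<N$ and columns $(i,j)$, $0\le i<k_j$, is nonsingular.

*Step 3: a monomial that occurs once.* Since $k=k_0\ge k_1\ge\cdots$, the column indices form a Young diagram. Group them by $d=i-j$. In group $d$, the values of $i$ are consecutive and start at $d_+=\max(d,0)$. The minor of this group on rows $r_1,r_2,\dots$ is therefore their Vandermonde determinant times
$$\prod_u r_u(r_u-1)\cdots(r_u-d_++1)\,a_{r_u-d}.$$

Expand the determinant of (1) along the groups. Each term assigns a group $d(r)$ to each row $r$ and carries the monomial $\prod_ra_{r-d(r)}$. This monomial determines the integer $\sum_r(r-d(r))^2$, which is minimized only by the nondecreasing assignment. So the term of that assignment cannot be cancelled.

It remains to see that this term is nonzero. The values of $d$ fill an interval of integers, with $d(0)\le0$ and $d(N-1)=k-1$. Hence $r-d(r)$ is nondecreasing and lies between $0$ and $N-k=m-1$. In particular $r\ge d(r)_+$. As all rows are less than $L$, none of the minors vanishes. ∎

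*Proof of Theorem 4(1):* The lower bound follows from Lemma 5 and Theorem 2(1). For the upper bound, use Theorem 6, the inequality $\|\tau\|_0\ge\lceil\|\tau\|_1/b\rceil$, and the monotonicity of $n-\lceil n/b\rceil$. ∎

## III. Windows with Small Overlaps

### A. Assigning Rows to Blocks

Fix $\Gamma$ and a set $X$ of size $m$, and let $A_0=\{q:\tau_q>0\}$. We call $q+X$ the *rows of block $q$*. Recall Chebotarëv's theorem: every minor of $(\omega^{p\ell})$ is nonzero [14].

The following procedure is the lowest index construction of [7], except that we choose the order of the variables as we go. At the start some rows are *free* (all of them, unless stated otherwise). Block $q$ is *active* while it has received fewer than $\tau_q$ rows. A *move* $x\in X$ assigns row $q+x$ to each active block $q$ for which that row is free. Assigned rows are no longer free. The procedure is *complete* when no block is active.

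**Lemma 7.** If some sequence of moves completes the procedure, then for generic $c$ with support $X$ the columns in $\Gamma$, restricted to the assigned rows, are independent.

*Proof:* Expand the determinant along the blocks. Each distribution of the assigned rows among the blocks contributes a monomial times a nonzero product of Fourier minors. We show that no other distribution has the monomial of ours.

Repeating a move has no effect, so assume that the moves $x_1,x_2,\dots$ are distinct. Suppose that a distribution with our monomial agrees with ours on the rows assigned before move $x_t$. Its factors $c_{x_t}$ can only come from pairs $(q,q+x_t)$ with $q$ active and $q+x_t$ free at that time. Our distribution uses every such pair, so the other must too. Induction finishes the proof. ∎

**Lemma 8.** Suppose that $m\ge3$, $\|\tau\|_1<2m$ and $\|\tau\|_0<m$. For every $y$ there are distinct opening moves $x_1,x_2$ after which neither $y+x_1$ nor $y+x_2$ is active.

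*Proof:* If two elements $x\in X$ satisfy $y+x\notin A_0$, use them. Otherwise $A_0=y+(X\setminus\{x_2\})$ for some $x_2\in X$. Since $3(m-1)\ge2m$, there is $x_1\ne x_2$ in $X$ with $\tau_{y+x_1}\le2$. Block $y+x_1$ receives a row at the first move. If it is still active, it also receives $y+x_1+x_2$, because this row is not in $A_0+x_1$. ∎

### B. Dependent Sets of Fewer than $2m$ Columns

When the overlaps are small, dependence below the size in Lemma 5 occurs only because one or two blocks have too few rows.

**Theorem 9.** Let $|X|=m\ge2$ and $\kappa(X)\le\max(1,m/1000)$. A set $\Gamma$ with $\|\tau\|_1<2m$ is $X$-independent if and only if, for all $q\ne q'$,
$$\tau_q\le m\quad\text{and}\quad\tau_q+\tau_{q'}\le|(q+X)\cup(q'+X)|.\tag{2}$$

*Proof:* Necessity follows by counting rows. For sufficiency let $\Gamma$ be a minimal counterexample, and write $\kappa=\kappa(X)$ and $k=\|\tau\|_0$. The inequality $m(m-1)\le\kappa(L-1)$ gives $L\ge2m-1$. Hence $k<m$ by Theorem 6.

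For generic $c$, minimality gives a relation in which every coefficient is nonzero. At least $m-(k-1)\kappa$ rows of an occupied block belong to no other occupied block. On these rows that block's part of the relation vanishes, so Chebotarëv's theorem yields
$$\tau_q>m-(k-1)\kappa\qquad(q\in A_0).\tag{3}$$
Thus $k\ge2$. If $\kappa=1$, then (3) gives $\|\tau\|_1\ge k(m-k+2)\ge2m$, a contradiction. So $2\le\kappa\le m/1000$.

Let $P=\{q:\tau_q>m/10\}$, so that $|P|\le19$. Call the rows in $P+X$ *reserved*. We will complete the procedure for the blocks outside $P$, with only the unreserved rows free. A block outside $P$ has at most $19\kappa$ reserved rows. Define the *load* of any $q\in\mathbf Z_L$ to be the number of assigned rows in $q+X$.

*Step 1: opening moves.* We first reach a state in which

(i) every active block has load at most $0.7m$, and

(ii) every translate of $X$ contains at most $0.7m$ active blocks.

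No move is needed unless $|A_0\cap(y+X)|>0.7m$ for some $y$. In that case $e=|A_0\setminus(y+X)|<0.3m$, and every other translate contains at most $e+\kappa<0.31m$ elements of $A_0$.

We make two distinct moves $x_1,x_2$ such that $y+x_1$ and $y+x_2$ lie outside $P$ and are inactive afterwards. The proof of Lemma 8 provides these unless $P\ne\emptyset$ and $A_0=y+(X\setminus\{x_2\})$. In that case $\|\tau\|_1<2m$ forces more than $m/10-4>19\kappa$ blocks to have $\tau_q=1$. We can then choose $x_1$ with $\tau_{y+x_1}=1$ and $y+x_1+x_2$ unreserved, and block $y+x_1$ receives a row at one of the two moves.

The assigned rows lie in $(A_0+x_1)\cup(A_0+x_2)$. So every active block has load at most $2(e+\kappa)$, which gives (i).

For (ii) we need only examine $y+X$. Among its active blocks $q$, let $n_1$ count those for which $q+x_1$ or $q+x_2$ is reserved. Then $n_1\le38\kappa$. Each of the others received a row at the first move. Let $n_2$ of them have $\tau_q=2$ and $n_3$ have $\tau_q\ge3$. A block counted by $n_2$ satisfies $q+x_2\in A_0+x_1$, whence $n_2\le e+\kappa$. Since $n_1+2n_2+3n_3+e<2m$,
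$$3(n_1+n_2+n_3)<2m+2n_1+n_2-e\le2m+77\kappa<2.1m.$$
This proves (ii), which remains true after later moves.

*Step 2: remaining moves.* Call $q$ *watched* if its load is at least $m/10$, and let $W$ be the set of watched blocks. This set only grows. We always have $|W|\le22$, since 23 watched blocks would contain at least $2.3m-\binom{23}2\kappa>2m$ assigned rows.

An unwatched active block has at least $0.9m-19\kappa\ge0.88m$ free rows. At most $22\kappa\le0.022m$ of them lie in $W+X$. If such blocks exist, summing over $x\in X$ shows that some move gives them at least one row, with at most $1/40$ of the rows it gives them lying in $W+X$. Make such a move. If all active blocks are watched, make any move that assigns a row.

Suppose this process halts with a block $q$ still active. Then $q$ has no free row, so it is watched. At the first moment in Step 2 at which it was watched, its load was at most $0.8m$, by (i) and (ii). From that moment, unwatched blocks took at most $2m/40$ of its rows, other watched blocks took at most $21\kappa$, and $q$ itself took at most $m/10$. Including the reserved rows, we have accounted for at most
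$$(0.8+0.05+0.021+0.1+0.019)m<m$$
rows of $q$, a contradiction. Hence the procedure is completed.

*Step 3: the large blocks.* Columns from blocks in $P$ vanish on the unreserved rows. By Lemma 7, the relation therefore involves no block outside $P$, so $A_0=P$. Now (3) gives $\tau_q>m-18\kappa$ on $A_0$, which forces $k=2$.

Write $A_0=\{q,q'\}$. By (2) there are disjoint sets $B\subseteq q+X$ and $B'\subseteq q'+X$ of sizes $\tau_q$ and $\tau_{q'}$. Suppose that a distribution $(\tilde B,\tilde B')$ of the same rows has the same monomial. Comparing exponents of $c_x$ shows that $\phi=1_B-1_{\tilde B}$ satisfies $\phi(q+x)=\phi(q'+x)$ for all $x$. As $L$ is prime, $\phi$ is constant, and as its sum is zero, $\tilde B=B$. So the minor on $B\cup B'$ is a nonzero polynomial, contrary to the choice of $\Gamma$. ∎

### C. Explicit Supports

The next construction is a rounded version of the Sidon sets of Erdős and Turán [3].

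**Lemma 10.** If $2\le m\le L/32000$, then $\kappa_L(m)\le\max(1,m/1000)$ and $\kappa_L(m)\le\lceil17m^2/L\rceil$.

*Proof:* Take an odd prime $r\in[m,2m]$, and put $s=\lfloor L/(4m)\rfloor\ge8000$. Let $\rho_i\in[0,r)$ be the residue of $i^2$ modulo $r$, and set
$$X=\{2si+\lfloor s\rho_i/r\rfloor:0\le i<m\}\subseteq[0,L/2).$$
Differences of elements of $X$ that agree modulo $L$ agree as integers. The elements with indices $i+h$ and $i$ differ by $2sh+v$ with $|v|<s$, so their difference determines $h$ and $v$. It thus confines $\rho_{i+h}-\rho_i$ to an open interval of length $2r/s$.

For $h\ne0$, each value of $\rho_{i+h}-\rho_i\equiv2hi+h^2\pmod r$ determines $i$. Therefore $\kappa(X)\le\lceil4m/s\rceil$. Finally, $4m/s$ is at most $m/2000$ and at most $17m^2/L$. ∎

*Proof of Theorem 4(2):* If a window has support $X$ of size $m$, then some two blocks together have only $2m-\kappa(X)$ rows. We may choose $\min(N,2b)$ columns from them, so the stated conditions on $m$ are necessary.

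They hold for $m=N$, so the least solution satisfies $m\le L/32000$. By Lemma 10, Theorem 9 applies to a set $X$ attaining $\kappa_L(m)$. It shows that all the required column sets are $X$-independent. The last assertion follows from Lemma 10 and $2m_0-\min(N,2b)\ge|N-2b|$. ∎

## IV. Windows of Positive Density

When $m$ is close to $L/2$, the accounting in Theorem 9 is too crude. We use instead that fewer than $m$ blocks are active, so that in some region they have lower density than $X$. Moves that keep this region over a fixed set of rows cannot exhaust the rows of any block there. A theorem of Pollard shows that such moves still make progress.

### A. Passing to a Limit

Suppose that Theorem 4(3) fails for some $\Delta<1$. Then there is a sequence of triples $(L,N,b)$ with $N\le\Delta L$, $b\ge2$, $b/N\to0$ and
$$\mu^*(L,N,b)>m:=\lfloor N/2\rfloor+1.$$
Here $L\to\infty$. By Theorem 4(2) we may pass to a subsequence on which $m/L\to\gamma\in(0,1/2)$. Put $\sigma=1-2\gamma$.

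For real $f$, the Gowers seminorm is defined by letting $\|f\|_{U^k}^{2^k}$ be the mean of $\prod_{v\in\{0,1\}^k}f(p+v\cdot h)$ over $p$ and $h=(h_1,\dots,h_k)$. Choose sets $X$ of size $m$ such that the functions $f_q=1_{q+X}-m/L$ satisfy, for each fixed $k$,
$$\|f_q\|_{U^k}\to0,\qquad\|f_qf_{q'}\|_{U^k}\to0\quad\text{uniformly in }q\ne q'.\tag{4}$$
To obtain them, include each point independently with probability $m/L$. The $2^k$-th powers of these seminorms have mean $O_k(1/L)$, and change by $O_k(1/L)$ when one point is changed. The bounded differences inequality and a union bound give (4) with probability tending to one, even when $k$ is allowed to grow sufficiently slowly. Changing $o(L)$ points then corrects the size.

Since $\mu^*>m$, some $\Gamma$ with $\|\tau\|_1\le N<2m$ and $\|\tau\|_\infty\le b$ is not $X$-independent. Theorem 6 gives $\|\tau\|_0<m$. We will contradict Lemma 7 by completing the procedure for some member of the sequence.

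Let $\mathbf G$ be the ultraproduct of the groups $\mathbf Z_L$ along a nonprincipal ultrafilter, with Loeb probability measure $\lambda$ (see [2, Section 2] and [13]). Fubini's theorem holds for Loeb measures, and each measurable set agrees up to a null set with an ultraproduct of finite sets. We keep the names $X$ and $A_0$ for the corresponding ultraproducts.

We use the following fact from higher order Fourier analysis [13]. *There is a translation invariant $\sigma$-algebra $\mathcal Z$ on $\mathbf G$, containing the null sets, such that for bounded $f$,*
$$\mathbf E(f\mid\mathcal Z)=0\iff\|f\|_{U^k}=0\text{ for all }k.\tag{5}$$
Here is a short derivation. For $k\ge2$, let $\mathcal Z_k$ be generated by the null sets and the dual functions $D_kf(p)=\int\prod_{v\ne0}f(p+v\cdot h)\,dh$. By [4, Lemma 6.3], a fixed polynomial in dual functions of 1-bounded functions on $\mathbf Z_L$ has dual $U^k$ norm bounded independently of $L$. So $\|f\|_{U^k}=0$ implies $\mathbf E(f\mid\mathcal Z_k)=0$. The converse follows from $\|f\|_{U^k}^{2^k}=\int fD_kf$. The seminorms increase with $k$, hence so do the $\mathcal Z_k$, and their join satisfies (5).

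Write $[V]=\mathbf E(1_V\mid\mathcal Z)$, which plays the role of the local density of $V$. Relations between these functions are understood almost everywhere.

**Lemma 11.** Let $V,V'\subseteq\mathbf G$ be measurable.

(a) $[q+X]=\gamma$, and $[(q+X)\cap(q'+X)]=\gamma^2$ for $q\ne q'$.

(b) $[V\cap(q+X)]=\gamma[V]$ for all but countably many $q$. We call the remaining $q$ *exceptional* for $V$.

(c) $[V\cap(V'+x)]=[V]\,[V'+x]$ for almost every $x$.

(d) The function $x\mapsto\lambda(V\cap(V'+x))$ is $\mathcal Z$-measurable.

*Proof:* Part (a) follows from (4) and (5).

For (b), let $f_q=1_{q+X}-\gamma$ and $\phi_q=\mathbf E(1_Vf_q\mid\mathcal Z)$. By (a), the functions $\phi_qf_q$ are orthogonal. Every finite sum $S=\sum\|\phi_q\|_2^2$ thus satisfies $S=\langle1_V,\sum\phi_qf_q\rangle\le\sqrt S$. So only countably many $\phi_q$ are nonzero.

For (c), let $f=1_{V'}-[V']$. The Gowers–Cauchy–Schwarz inequality gives
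$$\int\|1_V\,f(\cdot-x)\|_{U^k}^{2^k}\,dx\le\|f\|_{U^{k+1}}^{2^k}=0$$
for each $k$, and (5) applies.

For (d), the inner product of this function with any bounded $f$ has modulus at most $\|f\|_{U^2}$. It is therefore orthogonal to every bounded $f$ with $\mathbf E(f\mid\mathcal Z)=0$. ∎

### B. Reducing the Number of Active Blocks

Any finite sequence of moves can be carried out in $\mathbf G$ coordinatewise. Let $A$ and $F$ be the current sets of active blocks and free rows. A move $x$ replaces $F$ by $F\setminus(A+x)$. Since each active block still needs a row,
$$\lambda(F^c)+\lambda(A)\le2\gamma,\qquad\text{and so}\quad\lambda(F)\ge\sigma.\tag{6}$$
Put $J=\{[A]\ge\gamma\}$. Call the state *safe* if $\lambda(J)<1$ and there is $\Omega\in\mathcal Z$ of positive measure such that
$$[F\cap(q+X)]>0\ \text{ on }\Omega\qquad\text{for every }q\in A.$$

**Lemma 12.** A safe state can be reached in at most two moves.

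*Proof:* We have $\lambda(A_0)\le\gamma$. So the initial state is safe unless $[A_0]=\gamma$, which we now assume. After moves $x_1,x_2$, the set $F$ contains
$$F_0=(A_0^c+x_1)\cap(A_0^c+x_2).$$
If $\lambda(F_0^c)>\gamma$, then $\lambda(A)<\gamma$ after these moves, and hence $\lambda(J)<1$. Indeed, otherwise $A=A_0$ and $F=F_0$ up to null sets, contrary to (6). It thus suffices to arrange that $\lambda(F_0^c)>\gamma$ and that $[F_0\cap(q+X)]>0$ on a common set $\Omega$ for all $q$ that remain active. Put $B_y=(y+X)\setminus A_0$.

*Case 1: $[B_y]>0$ almost everywhere, for every $y$.* Fix $x_1\in X$. Choose $x_2\in X$ satisfying Lemma 11(c) for the pairs
$$(A_0^c+x_1,\,A_0^c),\qquad(B_y+x_1,\,A_0^c),\qquad(A_0^c+x_1,\,B_y),$$
where $y$ runs over the countably many exceptional points for $A_0$. Then $\lambda(F_0)=(1-\gamma)^2<1-\gamma$.

If $q=y+x_i$ with $y$ exceptional, then $[F_0\cap(q+X)]=(1-\gamma)[B_y+x_i]>0$. For every other $q$, Lemma 11(b) gives $[F_0\cap(q+X)]\ge\gamma-2\gamma^2>0$. We may take $\Omega=\mathbf G$.

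*Case 2: for some $y$, the set $D=\{[B_y]=0\}$ has positive measure.* Since $[A_0]=[y+X]$, the sets $A_0$ and $y+X$ agree almost everywhere on $D$.

If $B_y$ is null, then $D$ has full measure, and we take $x_1,x_2$ from Lemma 8. Otherwise $B_y-y$ is an infinite subset of $X$. It then contains distinct $x_1,x_2$ for which $D+x_1$ and $D+x_2$ meet in positive measure. Either way, $\Omega=(D+x_1)\cap(D+x_2)$ has positive measure, and the blocks $y+x_1$, $y+x_2$ are inactive after the two moves.

On $\Omega$ we have $A_0+x_i=y+x_i+X$. So Lemma 11(a) gives $[F_0\cap(q+X)]\ge\gamma-2\gamma^2$ there for every active $q$. It also shows that $(A_0+x_2)\setminus(A_0+x_1)$ has positive measure, whence $\lambda(F_0^c)>\gamma$. ∎

**Lemma 13.** For every $\epsilon>0$, a safe state with $\lambda(A)<\epsilon$ can be reached in finitely many moves.

*Proof:* Start from Lemma 12, and fix $0<t\le\sigma/2$ with $\lambda(J)<1-t$. This inequality persists, since $A$ only shrinks. Put $\rho=\min(\epsilon,\gamma t)\sigma/2$. It suffices to show that from a safe state with $\lambda(A)\ge\epsilon$, some move leads to a safe state and assigns rows of measure at least $\rho$. Define
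$$u(x)=\lambda(\Omega\setminus(J+x)),\qquad w(x)=\lambda(F\cap(A+x)).$$
The move $x$ assigns rows of measure $w(x)$.

*Almost every move with $u(x)>0$ preserves safety.* Let $F'=F\setminus(A+x)$. By Lemma 11(b) and (c), almost every $x$ satisfies
$$[F'\cap(q+X)]=[F\cap(q+X)]\,(1-[A+x])$$
for all $q$ exceptional for $F$, and
$$[F'\cap(q+X)]\ge[F]\,(\gamma-[A+x])$$
for all other $q$. As $A$ is nonempty, safety implies $[F]>0$ on $\Omega$. For active $q$, both right sides are therefore positive on $\Omega\setminus(J+x)$.

*Many such moves make progress.* We claim that for every $p$,
$$\int_{p-J^c}w(x)\,dx=\int_F1_A*1_{p-J^c}\ge\rho.\tag{7}$$
If $\lambda(J)\le\sigma/2$, then every translate of $p-J^c$ meets $F$ in measure at least $\sigma/2$. Integrating over $A$ gives (7).

Now let $\lambda(J)>\sigma/2$. Translates of $J^c$ belong to $\mathcal Z$, and $[A]\ge\gamma1_J$. Hence
$$1_A*1_{p-J^c}\ge\gamma\psi,\qquad\psi=1_J*1_{p-J^c}.$$
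Pollard's theorem [12] states that for $V,V'\subseteq\mathbf Z_L$ and $1\le n\le\min(|V|,|V'|)$,
$$\sum_r\min\big(n,|V\cap(r-V')|\big)\ge n\min(L,|V|+|V'|-n).$$
The measures of $J$ and $p-J^c$ exceed $t$ and add up to $1$. Passing to the limit gives $\int\min(t,\psi)\ge t(1-t)$. By (6), the set $F^c$ contributes at most $t(1-\sigma)$ to this integral. So $\int_F\psi\ge t(\sigma-t)\ge t\sigma/2$, which proves (7).

The functions $u$ and $w$ are $\mathcal Z$-measurable, and $[X]=\gamma$. Integrating (7) over $p\in\Omega$ therefore gives
$$\int_Xuw=\gamma\int uw\ge\gamma\rho\,\lambda(\Omega)\ge\rho\int_Xu,$$
where $\int_Xu=\gamma\lambda(\Omega)\lambda(J^c)>0$. Consequently the points $x\in X$ with $u(x)>0$ and $w(x)\ge\rho$ form a set of positive measure. ∎

### C. Completing the Procedure

*Proof of Theorem 4(3):* Put
$$K=5/(\gamma\sigma)^2,\qquad K'=10K/\sigma,\qquad\epsilon=1/(2K'),$$
and apply Lemma 13. If no block remains active, we already contradict Lemma 7. Otherwise choose in each coordinate an active block with the fewest free rows. By safety, the free rows of the resulting element of $A$ have positive measure.

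Thus there is $\eta>0$ such that, along a subsequence, the finite procedure reaches a state with at most $\epsilon L$ active blocks, each having at least $\eta L$ free rows. We continue in $\mathbf Z_L$, with $L$ large.

By (4), $\kappa(X)=m^2/L+o(L)$. The Cauchy–Schwarz inequality then gives, uniformly in nonempty sets $Y$ and $V$,
$$\Big|\frac1{|Y|}\sum_{q\in Y}|V\cap(q+X)|-\frac mL|V|\Big|\le L\Big(\frac1{|Y|}+o(1)\Big)^{1/2}.\tag{8}$$
Now call a block *watched* if it has fewer than $\sigma m/2$ free rows. The set of watched blocks only grows. Since $|F|\ge(\sigma-o(1))L$, inequality (8) with $V=F$ shows that it never has more than $K$ elements. Set
$$\eta'=\tfrac12\min(\eta,\gamma\sigma/4)\,e^{-8K'/\sigma},\qquad M=2/(\gamma\eta')^2.$$

Let $Y$ be the current set of unwatched active blocks. While $|Y|\ge M$, we will choose moves so that every active block keeps at least $\eta'L$ free rows. Assume this has held so far, and take $x\in X$ uniformly at random.

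The variable $|F\cap(Y+x)|$ is at most $|Y|$ and has mean at least $\sigma|Y|/2$. So with probability at least $\sigma/4$,
$$|F\cap(Y+x)|\ge\sigma|Y|/4.\tag{9}$$
If $V$ is the set of free rows of a watched active block, then (8) bounds the mean of $|V\cap(Y+x)|$ by $2|Y||V|/L$. By Markov's inequality,
$$|V\cap(Y+x)|\le K'|Y||V|/L\tag{10}$$
holds for all these $V$, except with probability at most $2K/K'=\sigma/5$. We can therefore make a move satisfying both (9) and (10).

By (9), the values of $|Y|$ at these moves add up to at most $4L/\sigma$. Each satisfies $K'|Y|/L\le1/2$, so
$$\prod(1-K'|Y|/L)\ge e^{-8K'/\sigma}.$$
An active block has at least $\min(\eta,\gamma\sigma/4)L$ free rows when it is first watched in this phase, because one move assigns at most $\epsilon L$ rows. Watched blocks receive at most $Kb=o(L)$ rows in total. By (10), a watched active block thus retains at least $2\eta'L-Kb\ge\eta'L$ free rows. Unwatched blocks do so by definition, which closes the induction.

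Eventually $|Y|<M$. At that point at most $(K+M)b<\eta'L$ rows remain to be assigned, so no active block can run out of free rows. The procedure can therefore be completed, contradicting Lemma 7. ∎

## V. Consequences for Operator Sampling

Let $h=1/\sqrt L$ and $R_{q,\ell}=[0,h)^2+(qh,\ell h)$ for $0\le q,\ell<L$.

**Definition 14.** The class $\mathcal H(s,d)$ consists of the Hilbert–Schmidt operators whose spreading function vanishes outside some union of at most $s$ cells $R_{q,\ell}$, of which at most $d$ share the same $q$.

These operators have spreading area at most $s/L$ and bandwidth at most $dh$. The cells may vary with the operator. For $d=s$ this is the unknown support model of [5]. A distribution $g$ *identifies* the class if $H\mapsto Hg$ is injective on it.

**Theorem 15.** Let $L$ be prime and $1\le d\le s\le L/2$. Among trains $g=\sum_nc_n\delta_{nh}$ with $L$-periodic weights that identify $\mathcal H(s,d)$, the least number of impulses per period is $\mu^*(L,2s,2d)$, and each such train identifies the class stably. This number is $2s$ if $d=s$. It is $s+1$ in each of the following cases:

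(1) $d=1$;

(2) $s\le L/64000$ and $d\le0.49s$;

(3) $2s\le\Delta L$ and $d\le\beta s$, with $\Delta<1$ and $\beta$ as in Theorem 4(3).

*Proof:* We use the reduction to Gabor matrices from [9], [11]. For $(t,\nu)\in[0,h)^2$, let $\vec\eta(t,\nu)$ have entries $e^{-2\pi i\nu qh}\eta_H(t+qh,\nu+\ell h)$. If $\eta_H$ is supported in the grid, then
$$Hg(t+jh)=\int_0^he^{2\pi i\nu jh}\big(G(c)\vec\eta(t,\nu)\big)_{j\bmod L}\,d\nu\qquad(j\in\mathbf Z).$$
Parseval's identity gives
$$\|Hg\|_2^2=h\iint_{[0,h)^2}\|G(c)\vec\eta(t,\nu)\|^2\,dt\,d\nu.\tag{11}$$

The cells of a difference $H_1-H_2$ of members of the class satisfy $\|\tau\|_1\le2s$ and $\|\tau\|_\infty\le2d$. There are finitely many such column sets. If all are independent, then (11) bounds $\|H_1g-H_2g\|_2$ below by a fixed positive multiple of $\|H_1-H_2\|_{HS}$.

Conversely, suppose that one of these sets is dependent. Taking $\vec\eta$ to be a constant nonzero null vector on it gives $H\ne0$ with $Hg=0$. List the cells of $H$ block by block, and distribute them alternately between two sets. This writes $H=H_1-H_2$ with $H_1,H_2\in\mathcal H(s,d)$, so $g$ does not identify the class.

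The stated values now follow from Theorem 4. ∎
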